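# Can an accurate neural network be made stable by an algorithm? – Generalised hardness of approximation meets NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thesing and Hansen showed that neural networks (NNs) computed from point samples match the accuracy of any other algorithm up to a factor of 12. Their comparison limits neither the running time nor the Lipschitz constant. We show that, under standard hardness assumptions, limiting both costs a power of the dimension $d$.

Suppose that a ReLU network on $[0,1]^d$ is uniformly within $\epsilon$ of an $L$-Lipschitz network of no greater size. Unless NP = RP, no randomised polynomial-time algorithm can find a $d^\kappa L$-Lipschitz network, of any architecture, within $d^\alpha\epsilon$ of it. This holds for $\alpha,\kappa>0$ with $\alpha+2\kappa<1$ when inputs carry the $\ell^1$ metric, and with $3\alpha+4\kappa<1$ for the Euclidean metric. The assumption is necessary, and for $\ell^1$ the limiting exponent $\alpha=1$ is optimal.

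Assuming one-way functions, we obtain a sharp phase transition for computing from point samples, in the same range of exponents. For a family of small $L$-Lipschitz networks with values in $[0,1]$, NNs of accuracy $d^{-\alpha}$ can be computed in polynomial time, whereas the polynomial-time approximation threshold for $d^\kappa L$-Lipschitz NNs is exactly $1/2$. The main tool is a linear code, attached to a Boolean formula, which has a short codeword if the formula is satisfiable and an efficient decoder with a much larger radius if it is not.

## 1 Introduction

Trained NNs are often accurate and unstable at the same time [2]. Approximation power does not explain this, since Lipschitz functions can be approximated by networks with the same Lipschitz bound [3]. The theory of generalised hardness of approximation (GHA) [4–6] locates the difficulty in computation: a stable and accurate network may exist, while algorithms can compute it only up to a certain approximation threshold.

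Thesing and Hansen [1] began a classification of the networks that can be computed. They proved that if any algorithm computes a family of functions from point samples to accuracy $\epsilon$, then NNs of accuracy $12\epsilon$ can be computed. They asked whether NNs are truly optimal, and called for matching upper and lower bounds of the kind found in classical hardness of approximation.

Their theorem does not require the computed network to be stable. For Lipschitz targets and unlimited time this costs nothing, because one can sample on a fine grid. In high dimension that option disappears, which leaves the following question:

> *If a stable network exists and an accurate network can be computed efficiently, can a network that is both stable and accurate be computed efficiently?*

We answer it in the negative. Write $\mathrm{Lip}_p$ for the Lipschitz constant on $[0,1]^d$ with respect to the $\ell^p$ metric.

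**Theorem 1.1 (Simplified version of Theorems 4.1 and 4.2)** *Let $p=1$ and $0<\alpha<1$, or let $p=2$ and $0<\alpha<1/3$. We are given a network $g$ that is uniformly within $\epsilon$ of a network $f$ of no greater size with $\mathrm{Lip}_p(f)\le L$. We seek a network $h$ with $\mathrm{Lip}_p(h)\le 3L$.*

1. *Accuracy $\|h-g\|_\infty=O(d^{1/p}\epsilon)$ is attainable in randomised polynomial time, for $\epsilon$ and $L$ written in unary.*
2. *Accuracy $d^\alpha\epsilon$ is attainable in randomised polynomial time if and only if* NP = RP.
3. *If one-way functions exist, a loss of order $d^\alpha$ is unavoidable even for polynomial-time algorithms that sample $f$ at points of their choice.*

The output may be much larger than $f$ and may have any architecture. For the $\ell^1$ metric the exponent of the loss is therefore exactly 1. For the Euclidean metric we place it between $1/3$ and $1/2$.

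The proof attaches to each Boolean formula a function that passes from 0 to 1 between two probability distributions. If the formula is unsatisfiable, the passage is gradual. If it is satisfiable, the distributions are very close to each other in transport distance.

Now average $M$ such functions, where exactly one of the formulas is satisfiable. The average is within $1/M$ of a stable function. Any accurate approximation must rise noticeably along one of the $M$ passages, and a stable one cannot do so along the short passage. A stable and accurate network thus points to an unsatisfiable formula.

## 2 Theoretical preliminaries and generalised hardness of approximation

Functions are real-valued, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^d$, and $p\in\{1,2\}$. A *family* is a sequence $\mathcal F=(\mathcal F_d)$ of sets of functions on $[0,1]^d$, defined for all large $d$. Algorithms may be randomised. We adapt the definitions of [1] to polynomial time.

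**Definition 2.1 (Sampling oracle)** A sampling oracle for $f$ takes one dyadic point $x$ and an integer $k$, written in unary, and returns $f(x)$ to within $2^{-k}$.

**Definition 2.2** An *$\epsilon$-model* of $f$ is a Boolean circuit that reads finitely many binary digits of each coordinate of $x$ and outputs a number $g(x)$, where $\|g-f\|_\infty\le\epsilon$. A family is *$\epsilon$-computable in polynomial time* if an algorithm, given a sampling oracle for $f\in\mathcal F_d$, outputs an $\epsilon$-model of $f$ in time polynomial in $d$. Its success probability must tend to 1, uniformly over $\mathcal F_d$.

A model represents an arbitrary computational technique that finishes sampling before it sees $x$. Without that restriction, a single sample near $x$ would evaluate any Lipschitz function.

Following [1], a problem has a *sharp phase transition* at $\epsilon_1$ if it lies in a class $S_1$ for accuracy $\epsilon>\epsilon_1$ and in a disjoint class $S_2$ for $\epsilon<\epsilon_1$. For us, $S_1$ consists of the problems solvable in randomised polynomial time, and $S_2$ is its complement.

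One-way functions are understood to be secure against circuits of polynomial size. A quantity is *negligible* if it decays faster than every inverse polynomial. We use the following known results.

- **Pseudorandom functions** [7, 8]. One-way functions yield an efficiently computable keyed function which, for a random key, no polynomial-size oracle circuit distinguishes from a random function with non-negligible advantage.
- **Commitments** [7, 9]. One-way functions yield an efficient randomised encoding of messages that depends on a public string. For every public string, encodings of different messages are computationally indistinguishable (*hiding*). For all but a negligible fraction of public strings, no encoding arises from two different messages (*binding*).
- **Isolation** [10]. There is a randomised polynomial-time map that takes unsatisfiable formulas to unsatisfiable ones and, with inverse polynomial probability, satisfiable formulas to formulas with exactly one solution.
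- **Collapse** [11]. If NP = RP, the polynomial hierarchy is contained in BPP.
- **Reed–Solomon decoding** [12]. A polynomial of degree at most $k$ over $\mathbb F_q$ can be recovered in polynomial time from its values with fewer than $(q-k)/2$ errors. Dually, if $2m\le q$, a vector $(e_a)_{a\in\mathbb F_q}$ with fewer than $m$ nonzero entries is determined by, and computable from, the sums $\sum_ae_aa^j$ with $0\le j<2m$.

## 3 Neural networks and stable approximations

Networks are feedforward ReLU networks as in [1], with rational weights. The *size* of a network is the length of its description.

**Definition 3.1** A family is *$\epsilon$-NN-computable in polynomial time* if Definition 2.2 holds with a network in place of the model. A network $h$ is an *$(\epsilon,L')$-approximation* of $f$ if $\|h-f\|_\infty\le\epsilon$ and $\mathrm{Lip}_p(h)\le L'$.

**Definition 3.2 (Stabilisation)** An instance of $\mathrm{Stab}_p(\alpha,\kappa)$ consists of a network $g$ on $[0,1]^d$ and positive rationals $\epsilon,L$, with numerators and denominators in unary. It is promised that $g$ has an $(\epsilon,L)$-approximation whose size is at most that of $g$. The task is to output any $(d^\alpha\epsilon,d^\kappa L)$-approximation of $g$, with probability at least $2/3$.

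We need to turn circuits into networks while controlling the Lipschitz constant. The emulation of circuits by networks is well known, see [13], as is the use of shifted grids to avoid rounding boundaries [14].

**Lemma 3.3** *Let $B\ge1$ and $0<\gamma\le1$ be rational. Let $H$ be a $C^2$ function on $[0,1]^d$ such that $|H|$ and the operator norm of $\nabla^2H$ are at most $B$. Let $\mu$ be the largest power of two not exceeding $\gamma/(17B(d+1)^3)$, and put $\xi=B\mu^2/4$. Suppose that a circuit $E$ with dyadic outputs satisfies $|E-H|\le\xi$ on $\mu\mathbb Z^d\cap[0,1]^d$.*

*Then one can construct, in time polynomial in $d$, $B$, $1/\gamma$ and the input length, a network $\Psi$ with*
$$\|\Psi-H\|_\infty\le\gamma,\qquad \mathrm{Lip}_p(\Psi)\le\mathrm{Lip}_p(H)+\gamma .$$
*At rational points, $\Psi$ can be evaluated exactly in polynomial time using $E$ only as an oracle.*

*Proof.* Put $N=d+1$. For $0\le j\le d$, consider the tiling by cubes whose walls are the hyperplanes $x_i\in j\mu+N\mu\mathbb Z$. Let $\delta_j(x)$ be the distance from $x$ to its nearest wall. Each coordinate is closer than $\mu/2$ to the walls of at most one tiling. Hence, for each $x$, some $j$ has $\delta_j(x)\ge\mu/2$.

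If $\delta_j(x)>0$, let $c=c_j(x)$ be the lower corner of the cube containing $x$, with negative entries replaced by 0. Define
$$A_c(x)=E(c)+\sum_i\frac{E(c+\mu e_i)-E(c)}{\mu}(x_i-c_i),\qquad u_j(x)=A_{c}(x)+\frac\gamma2\min\{\delta_j(x),\mu/2\}.$$
Each difference quotient is within $B\mu$ of $\partial_iH(c)$, and $x-c\in[0,N\mu]^d$. Therefore
$$|A_c(x)-H(x)|\le BN^3\mu^2<\gamma\mu/16,\qquad \mathrm{Lip}_p(A_c)\le\mathrm{Lip}_p(H)+\gamma/2 .$$

Let $\Psi(x)=\max\{u_j(x):\delta_j(x)>0\}$. This formula gives the error bound and the claim about evaluation. An index with $\delta_j\ge\mu/2$ has $u_j>H+3\gamma\mu/16$, whereas one with $0<\delta_j\le\mu/4$ has $u_j<H+3\gamma\mu/16$. Indices near a wall thus never attain the maximum. So $\Psi$ is locally the maximum of a fixed set of $(\mathrm{Lip}_p(H)+\gamma)$-Lipschitz functions, and the Lipschitz bound follows by convexity of the cube.

It remains to realise $\Psi$ as a network. Networks compute maxima, minima and continuous univariate piecewise linear functions exactly. They therefore compute $\delta_j$ everywhere, and the digits of $c_j(x)$ wherever $\delta_j\ge\mu/8$. They also emulate Boolean gates exactly on bits, and multiply a bit $b$ by $t\in[0,1]$ as $(b+t-1)_+$. We obtain networks $\hat u_j$ that equal $u_j$ wherever $\delta_j\ge\mu/8$. Then
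$$\Psi=\max_j\min\{\hat u_j,\ (B+1)(16\delta_j/\mu-3)\},$$
because $|u_j|\le B+1$, and the second entry is at least $B+1$ for $\delta_j\ge\mu/4$ and at most $-(B+1)$ for $\delta_j\le\mu/8$. ∎

In our applications, $H(c)$ is within $\xi/2$ of the mean of an efficiently samplable variable in $[-B,B]$. We let $E(c)$ be a rounded average of polynomially many samples, with the same hard-wired random bits for every $c$. The grid has $(1+1/\mu)^d$ points, so Hoeffding's inequality and a union bound make $E$ valid with probability at least $1-2^{-d}$.

For $F:\{0,1\}^d\to[0,1]$, let $\tilde F(x)$ be the mean of $F$ on independent bits with means $x_i$. This is the multilinear extension of $F$, and its Hessian has norm at most $2d$. Applying the lemma and clipping to $[0,1]$ gives the following.

**Corollary 3.4** *From a circuit for $F$ one can construct, in time polynomial in its size, $d$ and $1/\gamma$, and with probability at least $1-2^{-d}$, a network $\Psi_F$ with values in $[0,1]$ and $\|\Psi_F-\tilde F\|_\infty\le\gamma$. If flipping one bit changes $F$ by at most $s$, then $\mathrm{Lip}_p(\Psi_F)\le d^{1-1/p}s+\gamma$. Given the random bits of a successful construction, $\Psi_F$ can be evaluated with polynomially many queries to $F$.*

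## 4 The main theorem – Are stable NNs optimal for computing function approximations?

**Theorem 4.1** *Let $p\in\{1,2\}$, and let $\alpha,\kappa>0$ be rationals with*
$$(2p-1)\alpha+2p\kappa<1. \tag{1}$$

**(i) Stabilisation.** *$\mathrm{Stab}_p(\alpha,\kappa)$ is solvable in randomised polynomial time if and only if* NP = RP.

**(ii) Point samples.** *If one-way functions exist, there are $L=L(d)$ and a family $\mathcal F$ of polynomial-size networks $f:[0,1]^d\to[0,1]$ with $\mathrm{Lip}_p(f)\le L$ such that:*

- *(a) $\mathcal F$ is $d^{-\alpha}$-NN-computable in polynomial time.*
- *(b) With unlimited time, a $(d^{-\alpha},L)$-approximation of polynomial size can be computed from polynomially many samples.*
- *(c) For every fixed $\epsilon<1/2$ and every polynomial-time algorithm, there are $f_d\in\mathcal F_d$ and sampling oracles for which the probability of outputting an $(\epsilon,d^\kappa L)$-approximation of $f_d$ is negligible.*

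**(iii) Size.** *If one-way functions exist, there are $L=L(d)$ and functions $f_d:[0,1]^d\to[0,1]$ with $\mathrm{Lip}_p(f_d)\le L$ that lie within $d^{-\alpha}$ of polynomial-size networks, but whose $(\epsilon,d^\kappa L)$-approximations have superpolynomial size for every fixed $\epsilon<1/2$.*

The constant network $1/2$ has accuracy $1/2$ on $\mathcal F$. Part (ii) is therefore a sharp phase transition at $\epsilon_1=1/2$. The lower bounds use the output only by evaluating it at vertices of the cube, so they apply to any representation that permits this in polynomial time.

The complementary upper bound follows from Gaussian smoothing [15, 16] and Lemma 3.3.

**Theorem 4.2** *Let $K\ge1$. Given an $\epsilon$-model of a function $f$ with $\mathrm{Lip}_p(f)\le L$, one can compute a $\big((2+d^{1/p}/K)\epsilon,\ 3KL\big)$-approximation of $f$ with probability at least $1-2^{-d}$. The time is polynomial in the input length, $d$, $K$, $\epsilon^{\pm1}$ and $L^{\pm1}$. In particular, if $\alpha,\kappa>0$ and $\alpha+\kappa>1/p$, then $\mathrm{Stab}_p(\alpha,\kappa)$ is solvable in randomised polynomial time for all large $d$.*

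### 4.1 Implications, future work and connection to previous work

The two theorems give the following picture for stabilisation, with $\alpha,\kappa>0$.

| Input metric | Intractable unless NP = RP | Polynomial time |
|---|---|---|
| $\ell^1$ | $\alpha+2\kappa<1$ | $\alpha+\kappa>1$ |
| $\ell^2$ | $3\alpha+4\kappa<1$ | $\alpha+\kappa>1/2$ |

- *Are NNs optimal?* Taking $K=d$ in Theorem 4.2 shows that, for Lipschitz targets, NNs match every polynomial-time model up to a factor of 3. If one-way functions exist, no constant factor is possible for NNs that are nearly as stable as their targets.
- *The remaining gap.* The bounds meet for $p=1$ as $\kappa\to0$. We do not settle the regions between them. Our reduction loses because its short codeword has weight about the square root of the code length.
- *Natural problems.* The hard instances are constructed for the purpose. They exclude a general method for repairing instability, and do not show that any particular imaging or classification task is hard.

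The closest earlier work is the following.

- *GHA.* The barriers in [4–6] arise from inexact input and do not depend on P versus NP. The barrier in Theorem 4.1(i) has exact input and is equivalent to NP ≠ RP.
- *Verification and training.* Computing the Lipschitz constant of a given network is NP-hard [17], and ordinary and robust training are hard for prescribed architectures [18, 19]. Neither fact prevents an algorithm from building a different, larger, stable network. To our knowledge, Theorem 4.1(i) is the first NP-hardness result that excludes this when a uniformly accurate network is given.
- *Robust classification.* Cryptographic separations between ordinary and robust learning appear in [20, 21]. There the efficiently learnable classifier is accurate on the data distribution and fails under perturbation. Our network $g$ is accurate at every point of the cube.
- *Lipschitz filters.* Local correction of the Lipschitz property was introduced in [22] and is used for learning in [25]. The exponential lower bounds in [23, 24] count queries to a black box. In our setting the algorithm reads all the weights.
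- *Sampling complexity.* Uniform learning of ReLU networks can require exponentially many samples [26], and Lipschitz-preserving reconstruction is possible with exponentially many [27]. By Theorem 4.1(ii)(b), our obstruction persists when polynomially many samples suffice.
- *Techniques.* We encode an assignment as the graph of a polynomial, keep one table for each clause and satisfying pattern, and test power sums. This idea is not ours: we recall it from the polynomial-factor hardness proof for the closest vector problem [28], and Lemma 5.3 should be regarded as a variant of its soundness analysis. No statement from [28] is used. The additional ingredient needed here is a decoder whose correctness follows from unsatisfiability. Its error locators follow [12, 29]. Recovering a witness from excluded values is an idea from membership comparability [30].

## 5 A code that can be decoded when a formula is unsatisfiable

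Fix an integer $\lambda\ge1$ and a power of two $q\ge64\lambda^2$, and put
$$m=\lfloor q/(64\lambda^2)\rfloor,\qquad J=20\lambda m,\qquad n=7\lambda q^2\log_2q .$$
A *formula* is a conjunction of between 1 and $\lambda$ clauses in $\lambda$ variables, with each clause involving one to three distinct variables.

**Proposition 5.1** *From a formula $\varphi$ one can compute, in time polynomial in $q$, a circuit $\Phi:\{0,1\}^n\to[0,1]$ and samplers for two random vectors $X^0,X^1\in\{0,1\}^n$ such that:*

1. *If $\varphi$ is satisfiable, $X^0$ and $X^1$ can be coupled so that they differ in at most $\lambda q$ bits.*
2. *If $\varphi$ is unsatisfiable, then $\Phi(X^0)=0$ and $\Phi(X^1)=1$ always, and flipping one bit of any input changes $\Phi$ by at most $m^{-2}$.*

### 5.1 Moment systems

Let $\mathbb F=\mathbb F_q$, and fix distinct $b_1,\dots,b_\lambda\in\mathbb F$. A *table* is a pair $\tau=(C,\beta)$, where $C$ is a clause and $\beta$ is a $\{0,1\}$-assignment to its variables that satisfies it. There are at most $7\lambda$ tables. Let $V\subset\mathbb F[Y,Z]$ be the space of polynomials of degree less than $m$ in each variable, so $\dim V=m^2$.

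**Definition 5.2** A *moment system of order $I$ and slack $u$* assigns to each table $\tau$ an $\mathbb F[Y]$-linear map
$$\Lambda_\tau:\{g\in\mathbb F[Y,Z]:\deg_Zg\le I\}\to\mathbb F[Y]$$
such that, for $0\le j\le I$:

- (M1) $\deg\Lambda_\tau(Z^j)\le\lambda j+u$;
- (M2) $(Y-b_i)^j$ divides $\Lambda_{(C,\beta)}((Z-\beta_i)^j)$ for every variable $i$ of $C$;
- (M3) the map $\sum_\beta\Lambda_{(C,\beta)}$ does not depend on $C$.

These conditions are $\mathbb F$-linear. For $P\in V$, the maps $g\mapsto\Lambda_\tau(Pg)$ form a moment system $P\Lambda$ of order $I-m$ and slack $u+2\lambda m$. To check (M2), expand $P$ in powers of $Z-\beta_i$.

**Lemma 5.3** *Let $\varphi$ be unsatisfiable, and let $\Lambda$ be a moment system of order $I\ge16\lambda m$ and slack $2\lambda m$. If $Q\Lambda=0$ for some nonzero $Q\in V$, then $\Lambda_\tau(g)=0$ for all $\tau$ whenever $\deg_Zg\le I-m$.*

*Proof.* Suppose not. Multiply $\Lambda$ by the irreducible factors of $Q$, one at a time. This gives a polynomial $P$ and an irreducible $R$, with $PR\mid Q$, such that $\Lambda'=P\Lambda$ is nonzero and $(PR)\Lambda=0$, both as systems of order $I-m$. The slack of $\Lambda'$ is $4\lambda m$. Since $\mathbb F[Y]$ is a domain, $\rho=\deg_ZR$ is at least 1.

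By Gauss's lemma, $\mathbb L=\mathbb F(Y)[Z]/(R)$ is a field of degree $\rho$ over $\mathbb F(Y)$. Division with remainder gives $\mathbb F(Y)$-linear maps $\ell_\tau:\mathbb L\to\mathbb F(Y)$ such that
$$\Lambda'_\tau(g)=\ell_\tau(g\bmod R)\qquad(\deg_Zg\le I-m).$$
Call $\tau$ *active* if $\ell_\tau\ne0$. At least one table is active.

*Claim. If $\tau=(C,\beta)$ is active and $i$ is a variable of $C$, then $R(b_i,Z)$ vanishes at $\beta_i$ to order greater than $\rho/2$.*

Let $\omega\ge0$ be the multiplicity of $R$ at $(b_i,\beta_i)$. The lowest homogeneous part of $R$ at this point has degree $\omega<2m<q$. Hence there is $\theta\in\mathbb F$ for which $R(Y,\beta_i+\theta(Y-b_i))$ vanishes at $b_i$ to order exactly $\omega$. Put
$$W=Z-\beta_i-\theta(Y-b_i).$$
For $k\le I-m$, conditions (M1) and (M2) and the binomial theorem show that $\ell_\tau(W^k)$ is a polynomial of degree at most $\lambda k+4\lambda m$ that is divisible by $(Y-b_i)^k$.

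Consider the determinants
$$\Delta_j=\det\big(\ell_\tau(W^{j+r+t})\big)_{0\le r,t<\rho}.$$
The bilinear form $\ell_\tau(xx')$ on the field $\mathbb L$ is nondegenerate, and $1,W,\dots,W^{\rho-1}$ is a basis. Thus $\Delta_0$ is a nonzero polynomial, and its degree is at most $6\lambda m\rho$. Moreover $\Delta_j=\mathcal N^j\Delta_0$, where $\mathcal N$ is the determinant of multiplication by $W$ on $\mathbb L$. If $R_\rho(Y)$ denotes the leading coefficient of $R$ in $Z$, then
$$\mathcal N=\pm R(Y,\beta_i+\theta(Y-b_i))/R_\rho(Y).$$
So the order of $\mathcal N$ at $b_i$ is at most $\omega$.

Take $j=I-3m>12\lambda m$. All exponents occurring in $\Delta_j$ are at most $I-m$, so $(Y-b_i)^{\rho j}$ divides $\Delta_j$. Comparing orders at $b_i$ gives
$$\rho j\le j\omega+6\lambda m\rho .$$
Hence $\omega>\rho/2$. The order of $R(b_i,Z)$ at $\beta_i$ is at least $\omega$, which proves the claim.

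The polynomial $R(b_i,Z)$ is nonzero, since $R$ is irreducible and $\rho\ge1$. Its degree is at most $\rho$. By the claim, all active tables that involve variable $i$ give it the same value. In particular, each clause has at most one active table.

For a clause with an active table we therefore have $\sum_\beta\ell_{(C,\beta)}\ne0$. By (M3), the same holds for every clause. So every clause has an active table, and these tables combine into a satisfying assignment. This is a contradiction. ∎

### 5.2 The code and its decoder

Consider arrays $e=(e(\tau,y,a))$ with entries in $\mathbb F$, indexed by a table $\tau$ and $y,a\in\mathbb F$. Fixing $(\tau,y)$ gives a *fibre*. Put
$$\langle e_{\tau,y},g\rangle=\sum_ae(\tau,y,a)\,g(y,a).$$
The values for $g=Z^j$ are the *moments* of the fibre. A moment system $\Lambda$ *represents* $e$ if $\langle e_{\tau,y},g\rangle=\Lambda_\tau(g)(y)$ for all $\tau$, $y$ and all $g$ in its domain. In that case $P\Lambda$ represents the pointwise product $Pe$.

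Let $\mathcal C$ be the linear space of arrays represented by a system of order $J$ and slack 0. This system is unique, because $\lambda J<q$. By (M1) and (M3), $\sum_\beta\Lambda_{(C,\beta)}(1)$ is a constant that does not depend on $C$. Let $\mathcal C_0$ and $\mathcal C_1$ be the subsets of $\mathcal C$ on which it equals 0 and 1.

Writing $\mathrm{wt}$ for the number of nonzero entries, define
$$\|e\|=\sum_{\tau,y}\min\{\mathrm{wt}(e_{\tau,y}),m\},\qquad \mathrm{dist}(x)=\min_{c\in\mathcal C_0}\|x-c\|.$$

**Lemma 5.4** *Let $\varphi$ be unsatisfiable. If $\|e\|<m^2$ and $e$ is represented by a system of order $J-m$ and slack $2\lambda m$, then all moments of $e$ of order at most $J-2m$ vanish.*

*Proof.* Vanishing on the support of one fibre imposes at most $\min\{\mathrm{wt}(e_{\tau,y}),m\}$ independent linear conditions on $V$. Hence some nonzero $Q_0\in V$ satisfies $Q_0e=0$. Let $\Lambda$ represent $e$. For $j\le J-2m$, the polynomial $\Lambda_\tau(Q_0Z^j)$ vanishes on $\mathbb F$ and has degree at most $\lambda J+4\lambda m<q$. So $Q_0\Lambda=0$, and Lemma 5.3 applies. ∎

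**Lemma 5.5** *There is a polynomial-time algorithm which, given $\varphi$ and an array $x$, outputs a number in $[0,1]$. If $\varphi$ is unsatisfiable, this number is $\min\{1,\mathrm{dist}(x)/m^2\}$.*

*Proof.* The algorithm tries to construct an array $e^*$ in four steps. If they succeed and $x-e^*\in\mathcal C_0$, it outputs $\min\{1,\|e^*\|/m^2\}$. Otherwise it outputs 1. This is correct whenever $\mathrm{dist}(x)\ge m^2$. So assume that $\varphi$ is unsatisfiable and that
$$x=c+e,\qquad c\in\mathcal C_0,\qquad \|e\|=\mathrm{dist}(x)<m^2.$$

*Step 1: find a nonzero $Q\in V$ such that $Qx$ is represented by a system of order $J-m$ and slack $2\lambda m$.* This is a linear problem in $Q$ and the system. It has a solution, since a nonzero $Q_0\in V$ with $Q_0e=0$ gives $Q_0x=Q_0c$.

For whichever $Q$ is found, $Qe=Qx-Qc$ is represented by such a system, and $\|Qe\|\le\|e\|$. Lemma 5.4 gives
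$$\langle e_{\tau,y},QZ^j\rangle=0\qquad\text{for all }\tau,\ y\text{ and }j\le J-2m. \tag{2}$$

*Step 2: find $e'\in x+\mathcal C$ that satisfies (2) in place of $e$.* This is also a linear problem, and $e$ is a solution. Let $\Lambda$ be the system representing $e-e'\in\mathcal C$, restricted to order $J-m$. For $j\le J-2m$, the polynomials $\Lambda_\tau(QZ^j)$ vanish on $\mathbb F$ and have degree less than $q$. Thus $Q\Lambda=0$. By Lemma 5.3, $e'$ and $e$ have the same moments up to order $J-2m\ge2m$.

*Step 3: recover all moments of $e$ up to order $J$.* In each fibre, compute the vector of weight less than $m$ whose first $2m$ moments agree with those of $e'$. Use the zero vector if there is none. The resulting array $e''$ equals $e$ except on fibres where $e$ has weight at least $m$, and there are fewer than $m$ of those.

For each $\tau$ and $j\le J$, the function $y\mapsto\langle(x-e'')_{\tau,y},Z^j\rangle$ therefore differs in fewer than $m$ places from the corresponding moment function of $c$. The latter is a polynomial of degree at most $\lambda J<q/2$, so Reed–Solomon decoding recovers it. Subtracting from the moments of $x$ gives those of $e$.

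*Step 4: construct $e^*$ with these moments.* In each fibre, take a vector of weight less than $m$ with the required $J+1$ moments if one exists, and any vector with these moments otherwise. Then $\|e^*\|\le\|e\|$. The array $e-e^*$ is represented by the zero system, so $x-e^*\in\mathcal C_0$. Hence $\|e^*\|=\mathrm{dist}(x)$. ∎

*Proof of Proposition 5.1.* Identify $\mathbb F$ with $\{0,1\}^{\log_2q}$ by an $\mathbb F_2$-linear map that sends 1 to a unit vector. Pad arrays to $n$ bits with coordinates that $\Phi$ ignores and the samplers set to zero.

Suppose first that $\mathcal C_1\ne\emptyset$. Let $\Phi$ be the algorithm of Lemma 5.5, and let $X^b$ be uniform on $\mathcal C_b$. These affine spaces can be sampled by linear algebra.

If $w$ satisfies $\varphi$, choose $\pi\in\mathbb F[Y]$ of degree less than $\lambda$ with $\pi(b_i)=w_i$ for all $i$. Let $v$ be 1 at the positions $((C,w|_C),y,\pi(y))$ and 0 elsewhere. It is represented by the system that equals $g\mapsto g(Y,\pi(Y))$ on the tables $(C,w|_C)$ and vanishes on the others. This system satisfies (M1)–(M3) with slack 0, so $v\in\mathcal C_1$. Thus $(X^0,X^0+v)$ is the required coupling.

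If $\varphi$ is unsatisfiable, then $\Phi=\min\{1,\mathrm{dist}/m^2\}$. This function vanishes on $\mathcal C_0$, and one bit flip changes it by at most $m^{-2}$. Every $e\in\mathcal C_1$ has a nonzero moment of order 0, so $\|e\|\ge m^2$ by Lemma 5.4. Hence $\Phi=1$ on $\mathcal C_1$.

Finally, suppose that $\mathcal C_1=\emptyset$, which linear algebra detects. By the construction of $v$, the formula is then unsatisfiable. Take $X^0=(0,\dots,0)$, $X^1=(1,\dots,1)$ and $\Phi=\min\{1,\mathrm{wt}/m^2\}$. ∎

## 6 Proofs of the main theorems

### 6.1 A stable network identifies an unsatisfiable formula

Assume (1), and fix a rational $\eta>0$ with $12p\eta<1-(2p-1)\alpha-2p\kappa$. For large $d$, put $\lambda=\lfloor d^\eta\rfloor$, and choose powers of two $M$ and $q$ with
$$8d^\alpha\le M<16d^\alpha,\qquad q^2\le d^{1-\alpha-2\eta}<4q^2 .$$
The parameters of Section 5 then satisfy $m^2=\Theta(d^{1-\alpha-6\eta})\to\infty$ and $Mn=o(d)$. Put
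$$s=\frac1{Mm^2},\qquad\gamma=\frac s4,\qquad L=2\lceil d^{1-1/p}\rceil s .$$
Since $\lambda q=O(d^{(1-\alpha)/2})$, we have
$$M\,d^\kappa L\,(\lambda q)^{1/p}=O\Big(d^{\frac{(2p-1)\alpha+2p\kappa-1}{2p}+6\eta}\Big)\longrightarrow0. \tag{3}$$

All three parts of Theorem 4.1 use the same construction. Its data are:

- a length $t\le\lambda$; the nonzero strings $r\in\{0,1\}^t$ are called *addresses*;
- a polynomial-size circuit producing formulas $\varphi_{r,1},\dots,\varphi_{r,M}$ from each address $r$;
- an index $j(r)$ such that $\varphi_{r,i}$ is unsatisfiable for all $i\ne j(r)$;
- a string of at most $\lambda$ bits, called the *header*, which is empty except in part (ii).

Let $\Phi_{r,i}$ and $X^b_{r,i}$ come from applying Proposition 5.1 to $\varphi_{r,i}$.

Write a vertex of $[0,1]^d$ as $(z,x_1,\dots,x_M)$, followed by coordinates that we ignore. Here $x_i\in\{0,1\}^n$, and $z$ consists of $t$ blocks of $2Mm^2+1$ bits. Together these use at most $2Mn\le d$ coordinates. Let $r$ be the string of block majorities of $z$, let $\bar r$ be $r$ with each bit repeated to fill its block, and put $T(z)=(1-s\|z-\bar r\|_1)_+$. For $r\ne0$, define
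$$G=\min\Big\{T(z),\frac1M\sum_{i=1}^M\Phi_{r,i}(x_i)\Big\},\qquad F=\min\Big\{T(z),\frac1M\sum_{i\ne j(r)}\Phi_{r,i}(x_i)\Big\}.$$
For $r=0$ put $F=G=0$, with one exception. If $z=0$ and $(x_1,\dots,x_M)$ is the $k$-th unit vector, where $k$ is at most the header length, let $F$ be $s$ times the $k$-th header bit.

We have $|F-G|\le1/M$. Flipping one bit changes $F$ by at most $s$. If $r$ is unchanged, this follows from Proposition 5.1(2) for $r\neq0$ and from $0\le F\le s$ for $r=0$. If $r$ changes, then $\|z-\bar r\|_1\ge Mm^2$ at both vertices, and $F$ vanishes at both. Corollary 3.4 now gives
$$\mathrm{Lip}_p(\Psi_F)\le L,\qquad\|\Psi_F-\Psi_G\|_\infty\le\frac1M+2\gamma\le\frac2M\le\frac{d^{-\alpha}}4. \tag{4}$$
The network $\Psi_G$ can be constructed without knowing $j$. The network $\Psi_F$ has polynomial size whenever $j$ has polynomial-size circuits.

**Lemma 6.1** *Fix a rational $\delta>0$ and let $d$ be large. There is a polynomial-time procedure $\mathrm{Elim}(h,r)$ that uses only the network $h$, the address $r$ and the formulas $\varphi_{r,i}$, and always returns an index in $\{1,\dots,M\}$. Suppose that*
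$$\mathrm{Lip}_p(h)\le d^\kappa L,\qquad |h-F|\le\tfrac12-\delta\ \text{ on }\{0,1\}^d,$$
*and that $\varphi_{r,j(r)}$ is satisfiable. Then $\mathrm{Elim}(h,r)\ne j(r)$ with probability at least $1-2^{-d}$.*

*Proof.* Clip $h$ to $[0,1]$, which preserves the hypotheses, and set the ignored coordinates to 0. With independent blocks, put
$$u_i=\mathbb E\,h\big(\bar r,X^1_{r,1},\dots,X^1_{r,i},X^0_{r,i+1},\dots,X^0_{r,M}\big),\qquad0\le i\le M.$$
The procedure estimates all the $u_i$ to within $\delta/(8M)$ by sampling, with total failure probability at most $2^{-d}$. It returns an $i$ that maximises the estimate of $u_i-u_{i-1}$.

At the points defining $u_0$ we have $F=0$, and at those defining $u_M$ we have $F=1-1/M$. Hence $u_M-u_0\ge2\delta-1/M\ge\delta$, so some increment is at least $\delta/M$. On the other hand, the coupling of Proposition 5.1(1) and (3) give
$$|u_{j(r)}-u_{j(r)-1}|\le d^\kappa L(\lambda q)^{1/p}=o(1/M).$$
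Thus $j(r)$ is not returned when the estimates are accurate. ∎

### 6.2 Proof of Theorem 4.1(i)

Suppose that $\mathrm{Stab}_p(\alpha,\kappa)$ is solvable in randomised polynomial time. By isolation, it suffices to find, with constant probability, the solution $w\in\{0,1\}^\nu$ of a Boolean formula $\psi$ that has exactly one solution. All runs are stopped at their polynomial time bound and candidate solutions are checked, so this gives NP = RP.

Let $d$ be a sufficiently large fixed power of the length of $\psi$. Identify $\{1,\dots,M\}$ with $\mathbb F_2^{\log_2M}$. Choose $N=2M^2\nu+2$ independent uniformly random affine maps
$$A_1,\dots,A_N:\mathbb F_2^\nu\to\mathbb F_2^{\log_2M}.$$
Fix a set $S$ of $2M^2$ strings. By pairwise independence and Chebyshev's inequality, a given value is missing from $A_l(S)$ with probability at most $M/|S|$. So $A_l$ fails to be onto on $S$ with probability at most $1/2$. There are at most $2^{2M^2\nu}$ such sets. With probability at least $3/4$, therefore,
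$$\text{every set of }2M^2\text{ strings is mapped onto }\{1,\dots,M\}\text{ by some }A_l. \tag{5}$$

For a string $v$, let $v^{(k)}$ be $v$ with all bits after the $k$-th set to 0. Take $t=\lambda$, and give each pair $(k,l)$ with $1\le k\le\nu$ and $1\le l\le N$ its own address. At that address, let $\varphi_{r,i}$ express
$$\psi(v)\ \wedge\ A_l(v^{(k)})=i,$$
using auxiliary variables. By the choice of $d$, it has at most $\lambda$ variables and clauses. Exactly one of these $M$ formulas is satisfiable, namely the one with index $j(r)=A_l(w^{(k)})$. At unused addresses, take all formulas unsatisfiable and $j(r)=1$.

With $w$ hard-wired, $j$ has small circuits, so $\Psi_F$ has size at most a known polynomial. Construct $g=\Psi_G$ and pad it to that size. By (4), the instance $(g,2/M,L)$ satisfies the promise with probability at least $1-2^{-d}$. If the algorithm succeeds on it, its output $h$ has $\mathrm{Lip}_p(h)\le d^\kappa L$, and
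$$|h-F|\le\tfrac14+\tfrac2M\le\tfrac13$$
at the vertices. Run Elim with $\delta=1/6$ at each used address. With probability $1-o(1)$, this produces values
$$i_{k,l}\ne A_l(w^{(k)})\qquad\text{for all }k,l.$$

Put $S_0=\{0\}$, and compute successively
$$S_k=\{v:\ v=v^{(k)},\ v^{(k-1)}\in S_{k-1},\ A_l(v)\ne i_{k,l}\text{ for all }l\}.$$
By (5), each $S_k$ has fewer than $2M^2$ elements, so this takes polynomial time. Each $S_k$ contains $w^{(k)}$, and in particular $w\in S_\nu$. The overall success probability is at least $\frac34\cdot\frac23-o(1)$.

Conversely, suppose that NP = RP. A network is affine on polyhedra described by inequalities with polynomially many bits. A violation of $\|f-g\|_\infty\le\epsilon$ is witnessed by a vertex of a common affine region of $f$ and $g$. A violation of $\mathrm{Lip}_p(f)\le L$ is witnessed by a full-dimensional region whose gradient has dual norm greater than $L$. Both conditions are therefore in coNP. The promised network has bounded size, so it can be found bit by bit with a $\Sigma_2^{\mathrm P}$ oracle. By the collapse of the polynomial hierarchy to BPP, this takes randomised polynomial time. ∎

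### 6.3 Proof of Theorem 4.1(ii)

Take the security parameter $\nu=\lfloor d^{\eta'}\rfloor$, for a small rational $\eta'>0$, and put $t=\nu$. Let $j=j_k:\{0,1\}^\nu\to\{1,\dots,M\}$ be a pseudorandom function with key $k$. The header consists of a public string and a commitment to $k$.

By the Cook–Levin construction, there is a formula $\varphi_{r,i}$ that is satisfiable exactly when the commitment encodes some key $k'$ with $j_{k'}(r)=i$. It can be computed from the header, $r$ and $i$. For small enough $\eta'$, the header and these formulas meet the bounds involving $\lambda$. If the public string is binding, $\varphi_{r,i}$ is satisfiable exactly for $i=j_k(r)$.

Let $\mathcal F_d$ consist of the networks $\Psi_F$, over all binding public strings, keys, commitments and successful random choices in Corollary 3.4. These have polynomial size, take values in $[0,1]$, and are $L$-Lipschitz.

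**(a)** At the header vertices, $\Psi_F$ is within $s/4$ of 0 or $s$. At most $\lambda$ samples therefore reveal the header. From it the algorithm constructs $\Psi_G$, which is accurate by (4).

**(b)** With unlimited time, the algorithm reads the header, finds the unique committed key, and searches for a successful construction of $\Psi_F$. The result is $L$-Lipschitz and within $2\gamma$ of the target.

**(c)** Fix a polynomial-time algorithm and a rational $\delta>0$ with $\epsilon\le1/2-2\delta$. Consider the following experiment.

1. Draw the public string, the key, the commitment and the random bits for $\Psi_F$.
2. Run the algorithm, answering its queries by the evaluation procedure of Corollary 3.4, rounded to the requested precision. Let $h$ be its output, or the zero network if the output is not a network.
3. Draw $dM$ independent uniform addresses. Accept if $\mathrm{Elim}(h,r)\ne j(r)$ at all of them.

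Except with negligible probability, Step 1 produces a member of $\mathcal F_d$. If $h$ is an $(\epsilon,d^\kappa L)$-approximation of it, Lemma 6.1 applies for large $d$, because $\gamma\le\delta$. Hence the acceptance probability is at least the average success probability of the algorithm, minus a negligible term.

The experiment runs in polynomial time. It does not use the randomness of the commitment, and Steps 2 and 3 use the key only through values of $j$. By hiding, we may replace the commitment to $k$ by a commitment to the zero string. By pseudorandomness, we may then replace $j_k$ by a uniformly random function. Each replacement changes the acceptance probability negligibly.

In the resulting experiment, except with negligible probability, the addresses in Step 3 are distinct and $j$ was not evaluated at any of them in Step 2. Their values under $j$ are then uniform and independent of the outputs of Elim. The acceptance probability is thus at most $(1-1/M)^{dM}\le e^{-d}$ plus a negligible term. So the average success probability is negligible, and some $f_d\in\mathcal F_d$ is as claimed. ∎

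### 6.4 Proof of Theorem 4.1(iii)

Fix a binding public string for the security parameter $\lfloor d^{\eta'}\rfloor$. Regard a commitment to an element of $\{1,\dots,M\}$, preceded by the bit 1, as an address. Let $\varphi_{r,i}$ be satisfiable exactly when $r$ encodes $i$. For small $\eta'$, the bounds involving $\lambda$ hold. Let $j(r)$ be the encoded value if there is one, and 1 otherwise.

Put $f_d=\tilde F$. This function is $L$-Lipschitz and lies within $1/M+\gamma\le d^{-\alpha}$ of the polynomial-size network $\Psi_G$.

Suppose that, for infinitely many $d$, it has $(\epsilon,d^\kappa L)$-approximations $h$ of polynomial size. Let $r$ be a commitment to a uniformly random $i$. By Lemma 6.1, $\mathrm{Elim}(h,r)=i$ has probability at most $2^{-d}$. By hiding, this probability is within a negligible amount of $1/M$. This is a contradiction. ∎

### 6.5 Proof of Theorem 4.2

Let $g$ be the model. Subtracting a constant from $f$ and $g$, we may assume $|g|\le Ld+2\epsilon$. Extend both functions to $\mathbb R^d$ by clipping each coordinate to $[0,1]$. This preserves the Lipschitz bound on $f$ and the bound $|g-f|\le\epsilon$. For a standard Gaussian vector $\zeta$ and $\sigma=\epsilon/(KL)$, put
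$$H(x)=\mathbb E\,g(x+\sigma\zeta).$$

Since $\mathbb E\|\zeta\|_p\le d^{1/p}$, we have $|H-f|\le\epsilon+\epsilon d^{1/p}/K$. The Gaussian average of $f$ is $L$-Lipschitz. In a Euclidean unit direction $v$, the Gaussian average of $g-f$ has derivative
$$\sigma^{-1}\mathbb E\big[\langle\zeta,v\rangle(g-f)(x+\sigma\zeta)\big],$$
whose absolute value is at most $\epsilon/\sigma=KL$. As $\|\cdot\|_2\le\|\cdot\|_p$, it follows that $\mathrm{Lip}_p(H)\le(1+K)L$. Differentiating the Gaussian density twice bounds the norm of $\nabla^2H$ by $2(Ld+2\epsilon)/\sigma^2$.

The model reads finitely many digits, and their distribution can be sampled to within any inverse polynomial total variation distance in polynomial time. Lemma 3.3, with $\gamma=\min\{1,L,\epsilon\}$, now gives the required network.

For an instance of stabilisation, evaluating the input network at finely rounded points gives a $2\epsilon$-model of the promised stable network. Taking $K=\lfloor d^\kappa/3\rfloor$ gives a $d^\kappa L$-Lipschitz network within $O(1+d^{1/p-\kappa})\epsilon$ of the input. For large $d$, this is at most $d^\alpha\epsilon$. ∎

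## References

[1] L. Thesing and A. C. Hansen, Which neural networks can be computed by an algorithm? – Generalised hardness of approximation meets Deep Learning, Proc. Appl. Math. Mech., DOI 10.1002/pamm.202200174.

[2] V. Antun, F. Renna, C. Poon, B. Adcock, and A. C. Hansen, Proc. Natl. Acad. Sci. USA **117**(48), 30088–30095 (2020).

[3] S. Eckstein, arXiv:2009.13881 (2020).

[4] A. Bastounis, A. C. Hansen, and V. Vlačić, arXiv:2110.15734 (2021).

[5] M. J. Colbrook, V. Antun, and A. C. Hansen, Proc. Natl. Acad. Sci. USA **119**(12), e2107151119 (2022).

[6] L. E. Gazdag and A. C. Hansen, arXiv:2209.06715 (2022).

[7] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, SIAM J. Comput. **28**(4), 1364–1396 (1999).

[8] O. Goldreich, S. Goldwasser, and S. Micali, J. ACM **33**(4), 792–807 (1986).

[9] M. Naor, J. Cryptology **4**(2), 151–158 (1991).

[10] L. G. Valiant and V. V. Vazirani, Theoret. Comput. Sci. **47**, 85–93 (1986).

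[11] S. Zachos, J. Comput. System Sci. **36**(3), 433–451 (1988).

[12] L. R. Welch and E. R. Berlekamp, Error correction for algebraic block codes, US Patent 4,633,470 (1986).

[13] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. Sáez de Ocáriz Borde, arXiv:2606.26705 (2026).

[14] C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou, SIAM J. Comput. **39**(1), 195–259 (2009).

[15] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, arXiv:1103.4296 (2011).

[16] J. Cohen, E. Rosenfeld, and J. Z. Kolter, Certified adversarial robustness via randomized smoothing, in: ICML (2019).

[17] A. Virmaux and K. Scaman, Lipschitz regularity of deep neural networks: analysis and efficient estimation, in: NeurIPS (2018).

[18] A. L. Blum and R. L. Rivest, Neural Networks **5**(1), 117–127 (1992).

[19] S. Marro and M. Lombardi, arXiv:2306.14326 (2023).

[20] S. Bubeck, Y. T. Lee, E. Price, and I. Razenshteyn, arXiv:1811.06418 (2018).

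[21] A. Degwekar, P. Nakkiran, and V. Vaikuntanathan, arXiv:1902.01086 (2019).

[22] M. Jha and S. Raskhodnikova, SIAM J. Comput. **42**(2), 700–731 (2013).

[23] P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova, Limitations of local filters of Lipschitz and monotone functions, ACM Trans. Comput. Theory **7**(1) (2015).

[24] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan, arXiv:2308.14716 (2023).

[25] J. Lange, C. Marcussen, and A. Vasilyan, arXiv:2611.27700 (2026).

[26] J. Berner, P. Grohs, and F. Voigtlaender, Learning ReLU networks to high uniform accuracy is intractable, in: ICLR (2023).

[27] R. Hong, H. Ghoukasian, and A. Kratsios, arXiv:2609.03129 (2026).

[28] OpenAI, announcement of polynomial-factor hardness of approximation for the closest vector problem (2026). Attribution from memory.

[29] M. Sudan, J. Complexity **13**(1), 180–193 (1997).

[30] D. Sivakumar, J. Comput. System Sci. **59**(2), 270–280 (1999).
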